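# Stable On-Line Off-Policy Evaluation with the Wrong Covariate Shift Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

COP-TD (Hallak & Mannor, 2017) reweights off-policy temporal difference (TD) updates by an estimated ratio of stationary distributions, which it learns with a second set of features. Existing guarantees for the resulting value function require a good estimate of this ratio. We ask which ratio features keep the value learner stable when the estimate is poor. We show that the ratio's fixed-point equation guarantees stability on every problem if and only if the ratio features, together with a constant, span the $k(k+1)/2$ pairwise products of the $k$ value features. With a linear ratio model this equation may have no admissible solution. With an exponential model it always has one. This leads to Exp-COP-TD, an on-line algorithm with $O(k^2)$ time and memory whose iterates are almost surely bounded for all value features and policies. Its long-run error is at most $2/(1-\gamma)$ times the best uniform approximation error, even on independent transitions from an arbitrary positive state distribution. In that setting the factor is optimal up to multiplication by $\gamma$. A variant has a finite-sample bound that does not depend on the number of states.

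## 1. Introduction

In recommendation, medicine and robotics, a policy often has to be assessed from data that another policy produced. Under function approximation, this off-policy evaluation (OPE) problem is sensitive to how often each state is sampled. TD learning can diverge, and methods that force convergence can reach an arbitrarily poor limit.

Hallak & Mannor (2017) proposed to learn the ratio between the two state distributions and to use it as a weight. Their algorithm, COP-TD, therefore has one feature set for the value and another for the ratio. Their Theorem 2 describes the limit of the value parameters only on the condition that these converge. Their experiments use the same features for both tasks.

We ask how the second feature set should be chosen if it cannot be expected to represent the ratio. The answer depends only on the first set: take its pairwise products, and place them in an exponent. The resulting algorithm, Exp-COP-TD($\beta$), has these properties:

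1. It does not diverge, with no assumption that the ratio or the value can be approximated.
2. Its error is at most $2/(1-\gamma)$ times the approximation error of the value features. The approximation error of the ratio does not enter the bound.
3. It uses one transition at a time and forms no products of importance ratios, so it does not need trajectories.
4. For $\beta=1$ it converges to the on-policy TD fixed point if either the log-ratio or the value is representable.

The proof does not require the ratio estimate to converge. We show that its parameters stay bounded, and that this alone makes the destabilizing part of the TD update sum to a convergent series.

## 2. Notations and Background

Consider a finite Markov decision process (MDP) with discount $\gamma\in(0,1)$, behavior policy $\mu$ and target policy $\pi$. Let $P$ and $r_\pi$ be the transition matrix and mean reward under $\pi$, and let $V^\pi=(I-\gamma P)^{-1}r_\pi$. The stationary distributions are $d_\mu$ and $d_\pi$, and the covariate shift ratio is $\rho_d=d_\pi/d_\mu$.

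At time $t$ the learner receives $X_t=(s_t,a_t,r_t,s_t')$ and $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$. The value features $\phi(s)\in\mathbb R^k$ are the rows of $\Phi$, and the ratio features are $\psi(s)\in\mathbb R^m$. We assume:

1. $P$ is irreducible.
2. $(X_t)$ is an irreducible Markov chain on a finite set. Under its stationary law, $s\sim\nu$ for some $\nu>0$, $a\sim\mu(\cdot|s)$, and $(r,s')$ follows the MDP.
3. $\mu(a|s)>0$ whenever $\pi(a|s)>0$.
4. $\Phi$ has rank $k$.

Assumption 2 covers a single behavior trajectory, where $\nu=d_\mu$. It also covers independent transitions from any positive $\nu$.

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a nonnegative vector $d$, not necessarily normalized, let $d(g)=\sum_s d(s)g(s)$ and $\|g\|_d^2=d(g^2)$. The total mass is $d(\mathbf 1)$. With state weights $d$, the mean TD(0) update is $b_d-A_d\theta$, where
$$A_d=\Phi^\top\mathrm{diag}(d)(I-\gamma P)\Phi,\qquad b_d=\Phi^\top\mathrm{diag}(d)\,r_\pi .$$
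We call $d$ *stable* if all eigenvalues of $A_d$ have positive real part. The approximation error is
$$\varepsilon=\min_\theta\|\Phi\theta-V^\pi\|_\infty ,$$
and $\theta^\circ$ is a minimizer.

Fix $\beta\in[\gamma,1]$. The *imbalance* of $d$ on a function $g$ is
$$G_d(g)=\beta\,d(Pg)-d(g)+(1-\beta)\,\nu(g),$$
applied entrywise to vectors and matrices. We say that $d$ *balances* $g$ if $G_d(g)=0$.

Exactly one probability vector $d^*$ balances every function, and we let $\theta^*$ be its TD fixed point. For $\beta=1$ we have $d^*=d_\pi$, so $\theta^*$ is the on-policy fixed point. For $\beta<1$ we have $d^*=(1-\beta)(I-\beta P^\top)^{-1}\nu$. Our $\beta$ is thus the parameter of emphatic TD, ETD($0,\beta$), and not the trace parameter of COP-TD.

On a trajectory, one-step COP-TD updates the parameters of its ratio estimate $w$ in the direction $(\rho_tw(s_t)-w(s_t'))\psi(s_t')$. The mean of this direction is $G_d(\psi)$, with $d=\nu w$ and $\beta=1$. Apart from its projection step, COP-TD therefore looks for weights that balance the ratio features.

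## 3. Previous Work

Earlier methods can be grouped by how they weight the states.

The first group keeps the sampling weights. Gradient TD (Sutton et al., 2009) and least-squares TD avoid divergence, but the error of their fixed point can be an arbitrarily large multiple of $\varepsilon$ (Kolter, 2011). Amortila et al. (2023) show that $2/(1-\gamma)$ is the optimal factor in the sup norm when $\nu>0$ and states are seen only through their features. Their estimator solves an aggregated model with one state for each distinct feature vector.

The second group computes weights from the history. Emphatic TD (Sutton et al., 2016; Hallak et al., 2016) is stable for all features, but its trace can have infinite variance. Truncation bounds the variance (Zhang & Whiteson, 2022). Both versions need consecutive transitions.

The third group learns the ratio. It includes COP-TD, its discounted form (Gelada & Bellemare, 2019), and minimax methods (Liu et al., 2018; Uehara et al., 2020). Closest to us is the fitted method of van der Laan & Kallus (2026), which uses exponential ratio models and a contraction in KL divergence. For log-linear models with $\beta<1$, its fixed points solve our balance equation. Its guarantee, and that of the associated weighted value iteration (van der Laan & Kallus, 2025), depend on the ratio's approximation error.

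The last group seeks stability directly. Kolter (2011) imposes a matrix inequality on the weights by semidefinite programming. Roderick et al. (2023) use exponential weights for this purpose. Their exponent contains a conditional expectation over next states, which a further model must represent.

It is known that comparable second moments of current and next features suffice for stability (Wang et al., 2021; Perdomo et al., 2023), and Lemma 1 is a version of this fact. Our contribution is the converse, together with a proof that balance can always be reached on-line using weights of a fixed parametric form. We know of no earlier method that has a finite approximation factor on independent transitions and memory independent of the number of states.

Turning bounded parameters into matched time averages is an old idea. It appears in approachability (Blackwell, 1956), in population dynamics (Hofbauer & Sigmund, 1998) and in herding (Welling, 2009).

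## 4. Motivation

Take the chain MDP of Hallak & Mannor (2017) with states $1,2,3$. The actions move left or right, and a move past either end leaves the state unchanged. The behavior policy moves right with probability $0.01$ and the target policy with probability $0.99$. Then $\nu=d_\mu\propto(99^2,99,1)$.

Let $\gamma=0.9$ and $\phi(s)=s$. For a ratio estimate $w$,
$$A_{\nu w}\ \propto\ -0.791\cdot 99^2\,w(1)-1.364\cdot 99\,w(2)+0.927\,w(3).$$
Suppose $w$ is a nonzero, nonnegative function in the span of $\mathbf 1$ and $\phi^2$. Then $w(2)=\frac58w(1)+\frac38w(3)$, so $A_{\nu w}<0$. With these ratio features, every estimate available to COP-TD makes the value update unstable.

Now take $w=\exp(\omega\phi^2)$ and $\beta=1$. Since $P\phi^2-\phi^2=(2.97,\,4.92,\,-0.05)$, the balance equation is
$$2.97\cdot99^2e^{\omega}+4.92\cdot 99\,e^{4\omega}=0.05\,e^{9\omega}.$$
Its root is $\omega\approx1.876$. The normalized weights overestimate $d_\pi(1)$ by a factor of about 29, yet $A_{\nu w}>0$. We show next that such a root always exists and is always stable.

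## 5. Exp-COP-TD($\beta$)

All proofs are in the appendix. Put
$$c_2=\frac{\gamma(1-\beta)}{2\beta},\qquad c_1=1-\gamma-c_2\ \ge\ \frac{1-\gamma}2 .$$
The first lemma shows that only the imbalance of $\phi\phi^\top$ can prevent $A_d$ from being positive definite.

**Lemma 1.** *Let $d\ge0$ and $B_d=A_d+\frac{\gamma}{2\beta}G_d(\phi\phi^\top)$. For every $x\in\mathbb R^k$, with $u=\Phi x$,*
$$x^\top B_dx\ge c_1\|u\|_d^2+c_2\|u\|_\nu^2,\qquad x^\top(b_d-A_d\theta^\circ)\le(1+\gamma)\,\varepsilon\,\|u\|_d\sqrt{d(\mathbf 1)} .$$

Could fewer ratio features do? Let $\mathbb B$ be the unit ball of $\mathbb R^k$, and let $\Psi:\mathbb B\to\mathbb R^m$ be any map, continuous or not. Call $\Psi$ *safe* if, in every problem with $\phi(s)\in\mathbb B$ and $\psi=\Psi(\phi)$, every positive $d$ that balances $\mathbf 1$ and $\psi$ is stable.

**Theorem 1.** *$\Psi$ is safe if and only if every product $x_ix_j$ lies in the span of $1,\Psi_1,\dots,\Psi_m$ on $\mathbb B$. In particular, the smallest safe $m$ is $k(k+1)/2$.*

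*If the condition fails, there is a problem with $\nu=d_\mu$ in which the ratio estimate $w\equiv1$ balances $\psi$ for every $\beta$, and $A_\nu$ has a negative eigenvalue.*

Section 4 showed that a linear model may be unable to reach balance. For the exponential model, define
$$d_\omega(s)=\nu(s)\,e^{\omega^\top\psi(s)},\qquad F(\omega)=G_{d_\omega}(\psi).$$
If $\beta<1$, let $L$ be the span of the vectors $\psi(s)$. If $\beta=1$, let $L$ be the span of their differences. In both cases $F$ takes values in $L$.

**Lemma 2.** *For any ratio features there is an $R_*$ such that $\omega^\top F(\omega)<0$ for all $\omega\in L$ with $|\omega|\ge R_*$. Consequently $F$ has a zero.*

Intuitively, a large $\omega$ concentrates the weights where $\omega^\top\psi$ is near its maximum. No dynamics can raise the function much further from those states.

Algorithm 1 follows the field $F$. It replaces the simplex projection of COP-TD with the projection $\Pi_R$ onto the Euclidean ball of radius $R$, and lets the radius grow slowly.

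> **Algorithm 1: Exp-COP-TD($\beta$).** Input: $\theta_1$. Set $\omega_1=0$. For $t=1,2,\dots$:
>
> 1. Observe $s_t,a_t,r_t,s_t'$ and set $w_t=\exp(\omega_t^\top\psi(s_t))$.
> 2. $H_t=\beta w_t\rho_t\big(\psi(s_t')-\psi(s_t)\big)+(1-\beta)(1-w_t)\psi(s_t)$.
> 3. $\omega_{t+1}=\Pi_{R_{t+1}}(\omega_t+\eta_tH_t)$.
> 4. $\theta_{t+1}=\theta_t+\alpha_tw_t\rho_t\big(r_t+\gamma\theta_t^\top\phi(s_t')-\theta_t^\top\phi(s_t)\big)\phi(s_t)$.

Let $\mathcal H$ be the space of functions spanned by the coordinates of $\psi$, with the constants added if $\beta=1$. The condition we need is

**(Q)** $\mathcal H$ contains $\mathbf 1$ and all the products $\phi_i\phi_j$.

The choice $\psi=(1,\phi\phi^\top)$ always satisfies (Q), at a cost of $O(k^2)$ per step. Write $d_t=d_{\omega_t}$, and let $\delta^*=r_\pi-(I-\gamma P)\Phi\theta^*$ be the mean TD error of $\theta^*$.

**Theorem 2.** *Let $\eta_t\propto t^{-\tau_1}$ and $\alpha_t\propto t^{-\tau_2}$ with $\frac12<\tau_1<\tau_2<1$. Let $R_t\uparrow\infty$ with $R_t=o(\log t)$. The following hold almost surely.*

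*(a) For any $\psi$, the sequence $\omega_t$ is bounded and the projection acts only finitely often.*

*(b) Under (Q), the sequence $\theta_t$ is bounded, and*
$$\limsup_{T\to\infty}\left(\frac{\sum_{t\le T}\|\Phi\theta_t-V^\pi\|_{d_t}^2}{\sum_{t\le T}d_t(\mathbf 1)}\right)^{1/2}\le\Big(1+\frac{1+\gamma}{c_1}\Big)\varepsilon. \tag{1}$$
*If $\beta<1$, then also*
$$\limsup_{T\to\infty}\Big(\frac1T\sum_{t\le T}\|\Phi\theta_t-V^\pi\|_\nu^2\Big)^{1/2}\le\Big(1+\frac{1+\gamma}{2\sqrt{c_1c_2}}\Big)\varepsilon. \tag{2}$$

*(c) Under (Q), $\theta_t\to\theta^*$ in each of two cases:*

- *(i) $\log(d^*/\nu)\in\mathcal H$.*
- *(ii) $\phi_i\delta^*\in(I-\beta P)\mathcal H$ for all $i$. This holds in particular if $\varepsilon=0$.*

The right side of (1) equals $2\varepsilon/(1-\gamma)$ at $\beta=1$, and so does the right side of (2) at $\beta=\gamma$. Thus $\beta=1$ is the choice that aims at the on-policy fixed point, while $\beta=\gamma$ gives the guarantee in the fixed norm of the data. By convexity, (2) also bounds the error of the averaged iterate.

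Parts (a) and (b) are the main result. Part (c) shows that this protection does not cost consistency. Case (i) uses a differential form of the KL contraction of van der Laan & Kallus (2026). Case (ii) is a form of double robustness (Uehara et al., 2020).

The factor in (2) can hardly be improved. The following is the aliasing argument of Amortila et al. (2023), adapted to our norm.

**Proposition 1.** *Suppose an algorithm sees only $(\phi(s_t),\rho_t,r_t,\phi(s_t'))$ from independent samples. If $\limsup_T\|\Phi\hat\theta_T-V^\pi\|_\nu\le C\varepsilon$ almost surely on every problem with discount $\gamma$, then $C\ge2\gamma/(1-\gamma)$.*

### 5.1 Why Convergence of the Ratio Is Not Assumed

Outside the cases in part (c) we make no claim that $\theta_t$ converges, and outside case (i) none that $\omega_t$ does. The following example indicates why.

Let $\beta=1$ and take states $(j,\pm)$ for $j=0,\dots,m$. Set $\psi(j,\pm)=e_j\pm qv_j$, where $e_0=0$, the other $e_j$ are the unit vectors, and the $v_j$ are arbitrary. The action sets the next sign. It is $+$ with probability $1/2$ under $\mu$ and $3/4$ under $\pi$. The index $j$ is redrawn uniformly with probability $q^2$. With $\nu=d_\mu$, as $q\to0$,
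$$\frac{2(m+1)}{q}F(\omega)\ \longrightarrow\ v_0+\sum_{j\ge1}e^{\omega_j}v_j .$$
The limit is an arbitrary Lotka–Volterra system in logarithmic coordinates, and such systems can have limit cycles (Hofbauer & Sigmund, 1998). We therefore do not expect a general analysis in which the ratio converges first and the value follows.

### 5.2 Reusing the Value Features

Take $\psi=\phi$ and $\beta=\gamma$. Differentiating gives $\nabla F(\omega)=-A_{d_\omega}^\top$. A zero of $F$ is then linearly attracting exactly when its weights are stable for TD. In particular, the unstable solution in Theorem 1 may repel the ratio learner.

Attracting solutions can still be arbitrarily inaccurate, so reusing the features does not replace (Q).

**Proposition 2.** *Let $\psi=\phi$ and $\beta=\gamma$. For every $C$ there is a problem with a linearly attracting zero of $F$ whose TD fixed point satisfies $\|\Phi\theta-V^\pi\|_\nu>C\varepsilon$.*

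## 6. The Power Approach for Finite Samples

Theorem 2 is asymptotic, and the radius $R_*$ can be very large. For $\beta=\gamma$ we obtain an explicit bound by replacing the exponential with a power. This model lies between the linear and logarithmic ones of Hallak & Mannor (2017).

Assume that the samples are independent, that $|r_t|\le1$ and $|\phi(s)|\le1$, and that for some $\sigma>0$ and $\kappa\ge2$,
$$\nu(\phi\phi^\top)\succeq\sigma I,\qquad\rho_t\le\kappa,\qquad P^\top\nu\le\kappa\nu. \tag{3}$$
The last condition concerns a single step. When $\nu=d_\mu$ it follows from $\pi\le\kappa\mu$.

Fix a sample size $T$ and an accuracy $\xi\in(0,1]$. Let $\psi=(1,\phi\phi^\top)/\sqrt2$, and set
$$p=\Big\lceil\frac{2\ln\kappa}{\ln(1/\gamma)}\Big\rceil,\qquad R=\frac{24}{\sigma\xi},\qquad K=2\kappa R^p,\qquad\eta=\frac R{K\sqrt T}.$$
Run steps 1–3 of Algorithm 1 with $\beta=\gamma$, constant $R$ and $\eta$, and weights $w_t=\max(0,\omega_t^\top\psi(s_t))^p$. Accumulate
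$$\hat A=\frac1T\sum_tw_t\rho_t\,\phi(s_t)\big(\phi(s_t)-\gamma\phi(s_t')\big)^\top,\qquad\hat b=\frac1T\sum_tw_t\rho_tr_t\,\phi(s_t),$$
and return $\hat\theta=\hat A^{-1}\hat b$. This takes one pass and $O(k^2)$ memory.

**Theorem 3.** *Let $\delta\in(0,1)$ and $\Delta=2K\sqrt{2\ln(8/\delta)/T}$. If $\Delta\le(1-\gamma)\sigma\xi/72$, then with probability at least $1-\delta$ the matrix $\hat A$ is invertible and*
$$\|\Phi\hat\theta-V^\pi\|_\nu\le(1+\xi)\frac{2\varepsilon}{1-\gamma}+\frac{8\Delta}{(1-\gamma)^2\sigma}.$$

The number of states, the size of $\rho_d$ and the conditioning of the unweighted matrix $A_\nu$ do not appear. For fixed $\kappa$ and $\gamma$, the required sample size is polynomial in $1/\sigma$, of degree $O(p)$. A degree of this order is necessary, by a construction in the spirit of Wang et al. (2021).

**Proposition 3.** *Fix $\kappa\ge2$ and $\gamma$. For arbitrarily small $\sigma$ there are two problems that satisfy the assumptions of this section, have $\varepsilon=0$, and have the following property. Any algorithm using $T\le\frac12\sigma^{-\ln\kappa/(2\ln(1/\gamma))}$ samples has, on one of them, error at least $\sqrt\sigma$ with probability at least $1/4$.*

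## 7. Conclusion

The ratio learner in a COP-TD type method recovers the on-policy solution when its features are accurate. We have shown that it can protect the value learner even when they are not. Balance guarantees stability exactly when the products of the value features are balanced, and an exponential model reaches this balance on average in every problem.

Our results concern one-step updates, and we have not tested them empirically. Two questions remain open: whether the same guarantee is possible with $O(k)$ memory, and what the exact exponent is between Theorem 3 and Proposition 3.

## 8. Appendix

### 8.1 Proof of Lemma 1

Since $u(s)u(s')\le\frac12\big(u(s)^2+u(s')^2\big)$,
$$x^\top A_dx\ge\big(1-\tfrac\gamma2\big)d(u^2)-\tfrac\gamma2\,d\big(P(u^2)\big).$$
Add $\frac\gamma{2\beta}G_d(u^2)$ to both sides. The term $d(P(u^2))$ cancels, and the right side becomes $c_1d(u^2)+c_2\nu(u^2)$.

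For the second claim, $x^\top(b_d-A_d\theta^\circ)=d(ug)$ with $g=(I-\gamma P)(V^\pi-\Phi\theta^\circ)$. We have $\|g\|_\infty\le(1+\gamma)\varepsilon$, so the claim follows from Cauchy–Schwarz. ∎

### 8.2 Proof of Theorem 1

If the products lie in the span, then $G_d(\phi\phi^\top)=0$. So $A_d=B_d$, which is positive definite by Lemma 1, and $d$ is stable. The products $x_ix_j$ with $i\le j$ are linearly independent modulo constants, which gives the count.

Now suppose some product $g$ is outside the span. The vectors $(1,\Psi(x),g(x))$, $x\in\mathbb B$, span a space containing $(0,0,1)$. Otherwise some linear functional would vanish on all of them but not on $(0,0,1)$, and it would express $g$ through $1$ and $\Psi$. Hence there are points $z_1,\dots,z_J\in\mathbb B$ and real numbers $q_\ell$ with
$$\sum_\ell q_\ell=0,\qquad\sum_\ell q_\ell\Psi(z_\ell)=0,\qquad M:=\sum_\ell q_\ell z_\ell z_\ell^\top\ne0 .$$
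Multiply all $q_\ell$ by a common factor so that $|q_\ell|\le1/2$ and $M$ has a positive eigenvalue. Add points with $q_\ell=0$, if needed, so that the $z_\ell$ span $\mathbb R^k$.

The states form a star with a center and $J$ legs of $N$ states each, so there are $n=JN+1$ states. The center has feature $0$, and the $j$-th state of leg $\ell$ has feature $(j/N)z_\ell$. An action either moves to a neighbor or stays. Let $c=1/(4J)$.

- The behavior policy moves to each neighbor with probability $c$. Hence $\nu=d_\mu$ is uniform.
- The target policy crosses an edge of leg $\ell$ with probability $c(1+q_\ell)$ outward and $c(1-q_\ell)$ inward.

Under $s\sim\nu$ and $s'\sim P(s,\cdot)$, each edge of leg $\ell$ is crossed with total probability $2c/n$. Its net outward flow is $2cq_\ell/n$. These flows cancel inside each leg, and they cancel at the center because $\sum_\ell q_\ell=0$. So for any function $f$ of the features,
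$$\nu(Pf)-\nu(f)=\frac{2c}n\sum_\ell q_\ell f(z_\ell).$$
Since $G_\nu(f)=\beta(\nu(Pf)-\nu(f))$, the vector $\nu$ balances $\mathbf 1$ and $\psi$ for every $\beta$.

The vectors $\phi=\phi(s)$ and $\phi'=\phi(s')$ are always parallel, so $\phi\phi'^\top$ is symmetric. Therefore
$$\mathbb E[\phi(\phi-\phi')^\top]=\tfrac12\mathbb E[(\phi'-\phi)(\phi'-\phi)^\top]-\tfrac12\mathbb E[\phi'\phi'^\top-\phi\phi^\top].$$
Evaluating the two terms gives
$$A_\nu=(1-\gamma)\,\nu(\phi\phi^\top)+\frac{\gamma c}n\Big(\frac1N\sum_\ell z_\ell z_\ell^\top-M\Big). \tag{4}$$
Choose $N$ so large that the matrix in parentheses has a negative eigenvalue. Then so does $A_\nu$ for all $\gamma$ close to 1. ∎

### 8.3 Proof of Lemma 2

Let $h=\omega^\top\psi$ and $\bar h=\max_sh(s)$. Then
$$\omega^\top F(\omega)=\beta\sum_{s,s'}\nu(s)P(s,s')\,e^{h(s)}\big(h(s')-h(s)\big)-(1-\beta)\,\nu\big((e^h-1)h\big).$$
Since $e^{h(s)}(\bar h-h(s))\le e^{\bar h}$, the positive terms of the double sum total at most $e^{\bar h}$. Assume $\omega\in L$ and $\omega^\top F(\omega)\ge0$. We show that $|\omega|$ is bounded.

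*Case $\beta<1$.* The function $(e^z-1)z$ is nonnegative, so for every $s$,
$$(1-\beta)\,\nu(s)\big(e^{h(s)}-1\big)h(s)\le e^{\bar h}.$$
Applied at a maximizer of $h$, this bounds $\bar h$ from above. It then bounds every $|h(s)|$, because $(e^z-1)z\to\infty$ as $|z|\to\infty$. Finally, $\|h\|_\infty$ is a norm on $L$.

*Case $\beta=1$.* Each negative term of the double sum has absolute value at most $e^{\bar h}$. Put $g=\bar h-h$. Whenever $P(s,s')>0$, we get
$$g(s')\le g(s)+\frac{e^{g(s)}}{\nu(s)P(s,s')} .$$
We have $g=0$ at a maximizer of $h$, and every state is reachable from there in fewer steps than there are states. Iterating the inequality bounds $\max g=\max h-\min h$, which is a norm on $L$.

Thus $F$ points inward on a sphere in $L$. By Brouwer's theorem, $\omega\mapsto\Pi_{R_*}(\omega+F(\omega))$ has a fixed point in the ball of $L$. A fixed point on the boundary would have $\omega^\top F(\omega)\ge0$. So it is interior, and it is a zero of $F$. ∎

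### 8.4 Proof of Theorem 2

We have $\omega_t\in L$, because $H_t\in L$ and the projection is radial. For fixed $\omega_t$, the stationary mean of $H_t$ is $F(\omega_t)$. Since $|\omega_t|\le R_t=o(\log t)$, we have the deterministic bounds
$$|H_t|\le t^{o(1)},\qquad|\omega_{t+1}-\omega_t|\le t^{-\tau_1+o(1)}.$$
We handle the sampling noise by the standard Poisson equation method (Benveniste et al., 1990).

**Lemma 3.** *Suppose $|f(\omega,x)|+|\nabla_\omega f(\omega,x)|\le Ce^{C|\omega|}$, and let $\bar f(\omega)$ be the stationary mean of $f(\omega,\cdot)$. For $\tau\in\{\tau_1,\tau_2\}$, the series $\sum_tt^{-\tau}\big(f(\omega_t,X_t)-\bar f(\omega_t)\big)$ converges almost surely.*

*Proof.* Let $Q$ be the kernel of $(X_t)$ and $\varpi$ its stationary law. Fix $x$ and put $z_t=t^{-\tau}f(\omega_t,x)$, which is determined by $X_1,\dots,X_{t-1}$. Since there are finitely many $x$, it suffices to treat the series $\sum_tz_t(1\{X_t=x\}-\varpi(x))$.

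By irreducibility there is a $g$ with $g-Qg=1\{\cdot=x\}-\varpi(x)$. The summand equals
$$z_t\big(g(X_t)-Qg(X_{t-1})\big)+z_t\big(Qg(X_{t-1})-Qg(X_t)\big).$$
The first terms are martingale differences with summable variances, because $|z_t|\le t^{-\tau+o(1)}$. The second terms form a convergent series by summation by parts, because $|z_{t+1}-z_t|\le t^{-\tau-\tau_1+o(1)}$. ∎

We use Lemma 3 for finitely many functions. Fix a sample path on which all the corresponding series converge. The constants below may depend on this path.

**Step 1: the ratio parameters are bounded.** Fix $\tilde\omega$. Once $R_{t+1}\ge|\tilde\omega|$, the projection does not increase the distance to $\tilde\omega$. So
$$|\omega_{t+1}-\tilde\omega|^2\le|\omega_t-\tilde\omega|^2+2\eta_t(\omega_t-\tilde\omega)^\top F(\omega_t)+\zeta_t, \tag{5}$$
where $\zeta_t=2\eta_t(\omega_t-\tilde\omega)^\top(H_t-F(\omega_t))+\eta_t^2|H_t|^2$. The series $\sum_t\zeta_t$ converges, by Lemma 3 and $2\tau_1>1$.

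Take $\tilde\omega=0$. If $|\omega_t|\ge R_*$, let $j<t$ be the last earlier time with $|\omega_j|<R_*$. By Lemma 2 and (5),
$$|\omega_t|^2\le|\omega_{j+1}|^2+\sum_{i=j+1}^{t-1}\zeta_i .$$
Both terms on the right are bounded uniformly in $j$ and $t$, so $\omega_t$ is bounded. Since $R_t\to\infty$ and $\eta_tH_t\to0$, the projection eventually stops acting. This proves (a). It also shows that the entries of $d_t$ are bounded above and away from zero.

**Step 2: the imbalance is summable.** For large $t$,
$$\alpha_tH_t=\frac{\alpha_t}{\eta_t}(\omega_{t+1}-\omega_t).$$
The factor $\alpha_t/\eta_t$ decreases to zero, and the increments of $\omega_t$ have bounded partial sums. By Dirichlet's test, $\sum_t\alpha_tH_t$ converges. By Lemma 3, so does $\sum_t\alpha_tF(\omega_t)$. Also $G_d(\mathbf 1)=(1-\beta)(1-d(\mathbf 1))$, which vanishes for $\beta=1$. Hence
$$\sum_t\alpha_tG_{d_t}(g)\quad\text{converges for every }g\in\mathcal H. \tag{6}$$

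Assume (Q) from now on. If $\beta<1$, then (6) with $g=\mathbf 1$ and Kronecker's lemma give $\frac1T\sum_{t\le T}d_t(\mathbf 1)\to1$.

**Step 3: a change of variables removes the imbalance.** Write the value update as $\theta_{t+1}=\theta_t+\alpha_t(\hat b_t-\hat A_t\theta_t)$. Here $\hat A_t$ and $\hat b_t$ are bounded, with stationary means $A_{d_t}$ and $b_{d_t}$. Fix a reference point $\tilde\theta$, and put $x_t=\theta_t-\tilde\theta$ and $e_t=b_{d_t}-A_{d_t}\tilde\theta$. Then
$$x_{t+1}=x_t+\alpha_t(e_t-B_{d_t}x_t)+N_tx_t+n_t,$$
where
$$N_t=\alpha_t(B_{d_t}-\hat A_t),\qquad n_t=\alpha_t(\hat b_t-\hat A_t\tilde\theta-e_t).$$
The series $\sum_tn_t$ converges by Lemma 3. The series $\sum_tN_t$ converges by Lemma 3 and by (6) applied to the products $\phi_i\phi_j$. So the tails $\bar N_t=\sum_{i\ge t}N_i$ and $\bar n_t=\sum_{i\ge t}n_i$ tend to zero.

Define $y_t=x_t+\bar N_tx_t+\bar n_t$. Then $|y_t-x_t|=o(1+|x_t|)$, and
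$$y_{t+1}-y_t=\alpha_t(e_t-B_{d_t}x_t)+\bar N_{t+1}(x_{t+1}-x_t).$$
The last term is $\alpha_t\,o(1+|x_t|)$. Therefore
$$|y_{t+1}|^2-|y_t|^2=2\alpha_t\Big[x_t^\top e_t-x_t^\top B_{d_t}x_t+o(1+|x_t|^2)\Big]. \tag{7}$$

By Lemma 1, Step 1 and Assumption 4, there is a $c>0$ with $x^\top B_{d_t}x\ge c|x|^2$ for all $x$ and $t$. So for some $C$ and all large $t$,
$$|y_{t+1}|^2\le(1-c\alpha_t)|y_t|^2+\alpha_t\big(C|e_t|^2+o(1)\big). \tag{8}$$
Since $e_t$ is bounded, so are $y_t$ and $\theta_t$.

**Step 4: the error bounds.** Take $\tilde\theta=\theta^\circ$ and $u_t=\Phi x_t$. Divide (7) by $\alpha_t$ and sum over $t\le T$. By summation by parts, the left side is $O(1/\alpha_T)=o(T)$.

Let $U^2$, $W^2$ and $Z$ be the averages over $t\le T$ of $\|u_t\|_{d_t}^2$, $\|u_t\|_\nu^2$ and $d_t(\mathbf 1)$. Lemma 1 and Cauchy–Schwarz give
$$c_1U^2+c_2W^2\le(1+\gamma)\,\varepsilon\,U\sqrt Z+o(1).$$
Since $Z$ is bounded away from zero,
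$$U/\sqrt Z\le(1+\gamma)\varepsilon/c_1+o(1).$$
If $\beta<1$, then $Z\to1$, and maximizing over $U$ gives
$$c_2W^2\le\frac{(1+\gamma)^2\varepsilon^2}{4c_1}+o(1).$$
The triangle inequality and $\|\Phi\theta^\circ-V^\pi\|_\infty=\varepsilon$ now give (1) and (2). This proves (b).

**Step 5: consistency.** The matrix $A_{d^*}$ is invertible by Lemma 1, so $\theta^*$ is well defined. Take $\tilde\theta=\theta^*$, so that $e_t=d_t(\phi\delta^*)$.

In case (i) there is an $\omega^*\in L$ with $d_{\omega^*}=d^*$. For $\beta=1$ this holds after rescaling $d^*$, which changes neither its balance nor $\theta^*$. For $\omega\in L$, put $f=(\omega-\omega^*)^\top\psi$, so that $d_\omega=d^*e^f$. Let $\chi(z)=e^z-1-z\ge0$. Subtracting $G_{d^*}(e^f-1)=0$ from $G_{d_\omega}(f)$ gives
$$(\omega-\omega^*)^\top F(\omega)=-\beta\sum_{s,s'}d_\omega(s)P(s,s')\,\chi\big(f(s')-f(s)\big)-(1-\beta)\Big[d_\omega\big(\chi(-f)\big)+\nu\big(\chi(f)\big)\Big].$$
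The right side is nonpositive. If it vanishes, then $f=0$ when $\beta<1$, and $f$ is constant when $\beta=1$ by irreducibility. In both cases $\omega=\omega^*$.

Apply (5) with $\tilde\omega=\omega^*$. The sequence $|\omega_t-\omega^*|^2+\sum_{i\ge t}\zeta_i$ is eventually nonincreasing. Hence $|\omega_t-\omega^*|$ converges and
$$\sum_t\eta_t\,\big|(\omega_t-\omega^*)^\top F(\omega_t)\big|<\infty .$$
By continuity and compactness, a positive limit would contradict $\sum_t\eta_t=\infty$. So $\omega_t\to\omega^*$ and $e_t\to0$. Then (8) gives $\theta_t\to\theta^*$.

In case (ii), write $\phi\delta^*=(I-\beta P)g$, with the coordinates of $g$ in $\mathcal H$. For every $d$,
$$d(\phi\delta^*)=(1-\beta)\nu(g)-G_d(g).$$
Taking $d=d^*$ shows that $(1-\beta)\nu(g)=0$. So $e_t=-G_{d_t}(g)$, and $\sum_t\alpha_te_t$ converges by (6). We may therefore absorb $\alpha_te_t$ into $n_t$ in Step 3. Then (8) holds with $e_t$ replaced by zero, and again $\theta_t\to\theta^*$. ∎

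### 8.5 Proof of Proposition 1

Take two states, one action, $\phi\equiv1$ and $\nu=(1-q,q)$. From either state, the next state is 2 with probability $1-q$. Consider two reward models.

- In the first, the reward is Bernoulli($q$) in both states. Then $V^\pi\equiv q/(1-\gamma)$ and $\varepsilon=0$.
- In the second, the reward is 0 in state 1 and 1 in state 2. Then $V^\pi(1)=\gamma(1-q)/(1-\gamma)$, $V^\pi(2)=V^\pi(1)+1$ and $\varepsilon=1/2$.

The observations have the same law in both problems. The first forces $\hat\theta_T\to q/(1-\gamma)$. The second then requires
$$\frac C2\ge\sqrt{1-q}\ \frac{|\gamma(1-q)-q|}{1-\gamma}.$$
Let $q\to0$. ∎

### 8.6 Proof of Proposition 2

Use the construction of Section 8.2 with $\Psi(x)=x$, so that $F(0)=0$. The symmetric matrix (4) is positive definite at $\gamma=0$ and first becomes singular at some $\gamma_0<1$. For $\gamma<\gamma_0$ the zero $\omega=0$ is linearly attracting, because $\nabla F(0)=-A_\nu$.

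Let $x\ne0$ be a null vector of $A_\nu$ at $\gamma_0$, and put
$$v=(I-\gamma_0P)^\top\mathrm{diag}(\nu)\Phi x\ne0 .$$
Choose $r_\pi=(I-\gamma P)v$. Then $V^\pi=v$ and $\varepsilon\le\|v\|_\infty$. As $\gamma\uparrow\gamma_0$, we have $x^\top b_\nu\to|v|^2>0$ while $x^\top A_\nu\to0$. Hence $|A_\nu^{-1}b_\nu|\to\infty$, and the error of the TD fixed point is unbounded. ∎

### 8.7 Proof of Theorem 3

**Step 1: the drift.** Let $h=\omega^\top\psi$, $h_+=\max(h,0)$, $d=\nu h_+^p$ and $z=\nu(h_+^{p+1})^{1/(p+1)}$. Hölder's inequality, Jensen's inequality and (3) give
$$d(Ph)\le z^p\,\nu\big(P(h_+^{p+1})\big)^{1/(p+1)}\le\kappa^{1/(p+1)}z^{p+1}\le\gamma^{-1/2}z^{p+1}.$$
Also $d(h)=z^{p+1}$ and $\nu(h)\le z$. Since $1-\sqrt\gamma\ge(1-\gamma)/2$ and $p\ge1$,
$$\omega^\top G_d(\psi)\le(1-\gamma)\big(z-\tfrac12z^{p+1}\big)\le1-\gamma. \tag{9}$$

**Step 2: concentration.** Let $d_t=\nu\,(\omega_t^\top\psi)_+^p$, and let $\bar d$ be the average of the $d_t$. Since $|\psi|\le1$, we have $w_t\le R^p$. So $H_t$, $\omega_t^\top H_t/R$ and the summands of $\hat A$ and $\hat b$ all have norm at most $K$.

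For $T$ martingale differences of norm at most $c$ in a Euclidean space, the norm of the sum exceeds $y$ with probability at most $2e^{-y^2/(2Tc^2)}$ (Pinelis, 1994). Apply this with $c=2K$. With probability at least $1-\delta$, each of the four averages is within $\Delta$ of the average of its conditional means. We work on this event. Since $G_d$, $A_d$ and $b_d$ are affine in $d$, the averages of $H_t$, $\hat A$ and $\hat b$ are compared with $G_{\bar d}(\psi)$, $A_{\bar d}$ and $b_{\bar d}$.

**Step 3: approximate balance.** For $|v|\le R$,
$$|\omega_{t+1}-v|^2\le|\omega_t-v|^2+2\eta(\omega_t-v)^\top H_t+\eta^2K^2 .$$
Summing as in Zinkevich (2003) gives $\frac1T\sum_t(v-\omega_t)^\top H_t\le RK/\sqrt T\le R\Delta$. Take $v$ of norm $R$ parallel to $\sum_tH_t$. By (9) and Step 2,
$$|G_{\bar d}(\psi)|\le\frac{1-\gamma}R+3\Delta\le\frac{(1-\gamma)\sigma\xi}{12}.$$
Recall that $\psi=(1,\phi\phi^\top)/\sqrt2$ and $\sigma\le1$. It follows that
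$$|G_{\bar d}(\phi\phi^\top)|\le\frac{(1-\gamma)\sigma\xi}8,\qquad\bar d(\mathbf 1)\le1+\frac\xi8 .$$

**Step 4: the error.** For $x\in\mathbb R^k$ write $U=\|\Phi x\|_{\bar d}$ and $W=\|\Phi x\|_\nu\ge\sqrt\sigma|x|$. Lemma 1 with $c_1=c_2=(1-\gamma)/2$ gives
$$x^\top\hat Ax\ \ge\ \frac{1-\gamma}2(U^2+W^2)-\Big(\frac{(1-\gamma)\sigma\xi}{16}+\Delta\Big)|x|^2\ \ge\ \frac{1-\gamma}2\Big(U^2+\big(1-\tfrac\xi4\big)W^2\Big).$$
So $\hat A$ is invertible.

Now take $x=\hat\theta-\theta^\circ$. Since $\varepsilon\le\|V^\pi\|_\infty\le1/(1-\gamma)$, we have $1+|\theta^\circ|\le3/((1-\gamma)\sqrt\sigma)$. By Lemma 1 and Step 2,
$$x^\top\hat Ax=x^\top(\hat b-\hat A\theta^\circ)\le(1+\gamma)\,\varepsilon\sqrt{1+\xi/8}\;U+\frac{3\Delta}{(1-\gamma)\sigma}W .$$
Put $E=(1+\gamma)\varepsilon/(1-\gamma)$. Combining the last two displays and maximizing over $U$ gives
$$\big(1-\tfrac\xi4\big)W^2\le\big(1+\tfrac\xi8\big)E^2+\frac{6\Delta}{(1-\gamma)^2\sigma}W .$$
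Hence $W\le(1+\xi)E+8\Delta/((1-\gamma)^2\sigma)$. The theorem follows from $\|\Phi\hat\theta-V^\pi\|_\nu\le W+\varepsilon$ and $E+\varepsilon=2\varepsilon/(1-\gamma)$. ∎

### 8.8 Proof of Proposition 3

Take the deterministic cycle $0\to1\to\dots\to n\to0$ with a single action. Let $\nu(j)\propto\kappa^{-j}$ and $\phi(j)=\gamma^{n-j}$. The reward is $\pm(1-\gamma^{n+1})$ at state $n$ and zero elsewhere, with one sign in each problem. Then $V^\pi=\pm\phi$ and $P^\top\nu\le\kappa\nu$.

The number $\sigma=\|\phi\|_\nu^2$ satisfies
$$\gamma^{2n}\le\sigma\le(n+1)\max(\gamma^2,1/\kappa)^n .$$
The upper bound shows that $\sigma\to0$ as $n\to\infty$. The lower bound turns the condition on $T$ into $T\le\kappa^n/2$.

Since $\nu(n)\le\kappa^{-n}$, with probability at least $1/2$ no sample starts at state $n$. On that event the data have the same law in both problems. The two value functions are $2\sqrt\sigma$ apart in $\|\cdot\|_\nu$, so every output has error at least $\sqrt\sigma$ for at least one of them. The two failure probabilities therefore sum to at least $1/2$. ∎
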